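# Embedding with Many Rigid Substructures

Claude

*Autonomous unpublished manuscript*

# ABSTRACT

This paper gives an algorithm that fits three-dimensional coordinates to a complete matrix of estimated distances while reproducing exactly any number of rigid substructures, provided that they are joined in a tree. This covers all the bond lengths, bond angles and chiralities of a molecule whose rings are rigid. If $f$ is the unweighted *STRAIN*, or the *SSTRESS* with weights of bounded ratio, the algorithm returns such a conformation $\mathbf Y$ with

$$f(\mathbf Y)\le(1+\varepsilon)\min f+2^{-L},$$

the minimum being taken over all conformations that reproduce the substructures. For fixed $\varepsilon$, the time is polynomial in the input length, in $L$, and in the ratio of the largest length in the problem to the size of the smallest joint. For the *STRAIN* the dependence on the accuracy is $\exp(O(\varepsilon^{-2}\log(1/\varepsilon)))$, and under the gap exponential time hypothesis only the logarithm could be removed.

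For the *STRESS* the same guarantee holds against all globular conformations. Some such restriction is necessary: with one fixed substructure and all other atoms free, the unweighted *STRESS* of $N$ atoms is NP-hard to approximate within a factor $2^{N^c}$, for every constant $c$.

# 1. Introduction

A distance geometry calculation draws on two kinds of information. Bond lengths, bond angles, chiralities and the shapes of rings are known almost exactly, whereas the other interatomic distances can only be estimated. The *EMBED* algorithm [1] treats both kinds alike. It minimizes the *STRAIN* by an eigenvalue computation, and in doing so distorts the part of the geometry that was known. That part must then be restored by local optimization, or else maintained from the start by working with torsion angles [2]. Neither route guarantees the quality of the final fit.

Najfeld and Havel [3] pointed out that *EMBED* can neither keep substructures rigid nor weight the distances by their precision. They treated one fixed substructure, with unit weights and all other atoms independent. They reduced this problem to six equations for the inertial tensor, which they solved by a numerical search. The same problem is studied in statistics as out-of-sample embedding [4]. In a molecule, however, the other atoms are not independent: they form many small rigid groups hinged to one another.

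Arbitrary exact distances cannot be imposed efficiently, since it is NP-hard to decide whether they can be realized at all [5]. Even without constraints, minimizing the *STRESS* on a line is NP-hard [6], although a logarithmic factor can be attained [7]. In fixed dimension there are approximation schemes with an additive error [8, 9], which in [9] is $\varepsilon$ times the sum of the squared data. Relative error has been achieved for several constrained subspace fitting problems [10]. We know of no earlier guarantee, additive or relative, for fitting distances with many hinged substructures kept exact.

In this paper we give a deterministic approximation scheme with relative error for any tree of rigid substructures whose joints are not extremely small. It applies to the unweighted *STRAIN* and to the *SSTRESS* with weights of bounded ratio. In these two cases nothing is assumed about the errors in the data or the shape of the molecule. It also applies to the *STRESS*, under a moment condition on the weights, when the comparison is with globular conformations (Theorem 8). Loop closures and distance bounds to the fixed atoms can be added, up to a prescribed tolerance (Corollary 9). We then show that without globularity a single fixed substructure makes the *STRESS* NP-hard to approximate (Theorem 10). Finally, under a standard hypothesis, exponential dependence on $\varepsilon^{-2}$ is necessary (Theorem 11).

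The method extends the reduction in [3] from $3N$ unknowns to six. We show that each criterion is determined, to the accuracy required, by a number of generalized moments that does not depend on $N$. We match these moments over a finite mesh of positions for the substructures, and then close the joints exactly. Several tools are familiar: low-rank approximation of dense interactions [11], refinement of a coarse solution to obtain relative error [12], dynamic programming over the poses of a tree of parts [13], and the thinning of tables of vector sums [14].

# 2. Background and Problem Formulation

A conformation is a matrix $\mathbf Y\in\mathbb R^{N\times3}$ with rows $\mathbf y_i$. Let $d_{ij}\ge 0$ be symmetric distance estimates with $d_{ii}=0$, let $D_{ij}=d_{ij}^2$, and let $w_{ij}$ be symmetric weights with $w_{ii}=1$. Let $\mathbf A=[a_{ij}]$ be a symmetric matrix of estimated inner products. The three criteria are

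$$\begin{aligned}
\mathit{STRAIN}&=\|\mathbf Y\mathbf Y^{\mathsf T}-\mathbf A\|_{\mathsf F}^2,\\
\mathit{SSTRESS}&=\sum_{i,j}w_{ij}^2\,(\|\mathbf y_i-\mathbf y_j\|^2-D_{ij})^2,\\
\mathit{STRESS}&=\sum_{i,j}w_{ij}^2\,(\|\mathbf y_i-\mathbf y_j\|-d_{ij})^2 .
\end{aligned}\tag{1}$$

The data appearing in the chosen criterion are rational, and time is measured in bit operations.

Put $\mathbf J=\mathbf I-\mathbf 1\mathbf 1^{\mathsf T}/N$ and $\mathcal T(\mathbf D)=-\frac12\mathbf J\mathbf D\mathbf J$, so that $\|\mathcal T(\mathbf D)\|_{\mathsf F}\le\frac12\|\mathbf D\|_{\mathsf F}$. This map sends the squared distances of a centered conformation to $\mathbf Y\mathbf Y^{\mathsf T}$. The matrix $\mathbf A=\mathcal T(\mathbf D)$ satisfies $D_{ij}=a_{ii}+a_{jj}-2a_{ij}$. The *EMBED* algorithm minimizes $\|\mathbf Z\mathbf Z^{\mathsf T}-\mathbf A\|_{\mathsf F}$ over all $\mathbf Z\in\mathbb R^{N\times3}$. By running it *to accuracy* $a$ we mean finding a rational $\mathbf Z$ for which this norm is within $a$ of its minimum. This takes time polynomial in the input length and $\log(1/a)$.

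The known geometry is given by a rational reference conformation $\mathbf X$ and by sets $S_1,\dots,S_m$ that cover the atoms. The first set is the fixed substructure, and may be empty. For $b\ge2$ the *joint*

$$J_b=S_b\cap(S_1\cup\dots\cup S_{b-1})$$

is required to be a proper subset of $S_b$, and to lie in a single *parent* $S_{\pi(b)}$ with $\pi(b)<b$. Thus $m\le N+1$. A joint may be empty, one atom, two atoms at different positions (a hinge), or three noncollinear atoms. Each $S_b$ with $b\ge 2$ is declared chiral or achiral.

A conformation is *admissible* if $\mathbf y_i=\mathbf x_i$ on $S_1$ and, for each $b\ge2$, there is an isometry $g_b$ with $\mathbf y_i=g_b\mathbf x_i$ on $S_b$. This isometry must be proper when $S_b$ is chiral. The problem of [3] is the case in which $S_2,\dots,S_m$ are single atoms. For a molecule with rigid rings, one takes each ring system, and each other nonterminal atom, together with its bonded neighbors. The joints are then the rotatable bonds.

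We choose the unit of length so that all $\|\mathbf x_i\|$, and all $d_{ij}$ or $|a_{ij}|$, are at most 1. Let $\ell$ be the least of 1, the lengths of the hinges, and the altitudes of the triangular joints. For a real molecule $1/\ell=O(N)$.

A conformation of diameter $\kappa>0$ is *$\chi$-globular* if, after centering, the least eigenvalue of its inertial tensor $\mathbf Y^{\mathsf T}\mathbf Y$ is at least $N\kappa^2/\chi$. A uniformly filled ball has $\chi=20$. We consider three cases, with integer parameters $\omega,\chi\ge1$:

* **Case I.** $f$ is the *STRAIN*, and $\omega=\chi=1$.
* **Case II.** $f$ is the *SSTRESS* with $1\le w_{ij}\le\omega$, and $\chi=1$.
* **Case III.** $f$ is the *STRESS* with $w_{ij}\ge1$ and $\sum_jw_{ij}^{5/2}\le\omega N$ for every $i$.

A *competitor* is any admissible conformation in Cases I and II, and any admissible $\chi$-globular conformation in Case III.

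Case III admits the weights $w_{ij}=1/d_{ij}$, which suit errors proportional to the distances. Summation over dyadic ranges gives $\omega=O(1)$ whenever each atom has $O(Nr^3)$ others within estimated distance $r$, for all $r$.

# 3. Reduction to a Bounded Number of Moments

## 3.1. ELLIPSOIDAL BOUNDS ON THE COORDINATES

We first show that every good competitor lies near an *EMBED* solution, in a norm determined by the inertial tensor. The following estimate is known from low-rank matrix recovery [15, 16]. We include its short proof.

***Lemma 1:*** Let $\mathbf Z^{\mathsf T}\mathbf Y$ be symmetric and positive semi-definite. Put $\Delta=\mathbf Y-\mathbf Z$ and $\mathbf F=\mathbf Y\mathbf Y^{\mathsf T}-\mathbf Z\mathbf Z^{\mathsf T}$. Then

$$\operatorname{tr}(\Delta[\mathbf Y^{\mathsf T}\mathbf Y+\mathbf Z^{\mathsf T}\mathbf Z]\Delta^{\mathsf T})\le2\|\mathbf F\|_{\mathsf F}^2,\qquad\|\Delta\|_{\mathsf F}^2\le\sqrt6\,\|\mathbf F\|_{\mathsf F}.\tag{2}$$

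***Proof:*** With $\mathbf U=\mathbf Y+\mathbf Z$ we have $2\mathbf F=\mathbf U\Delta^{\mathsf T}+\Delta\mathbf U^{\mathsf T}$, and $\Delta^{\mathsf T}\mathbf U$ is symmetric. Hence

$$2\|\mathbf F\|_{\mathsf F}^2=\operatorname{tr}(\Delta\mathbf U^{\mathsf T}\mathbf U\Delta^{\mathsf T})+\|\Delta^{\mathsf T}\mathbf U\|_{\mathsf F}^2 .$$

The hypothesis gives $\mathbf U^{\mathsf T}\mathbf U\succeq\mathbf Y^{\mathsf T}\mathbf Y+\mathbf Z^{\mathsf T}\mathbf Z\succeq\Delta^{\mathsf T}\Delta$. This proves the first inequality, and also $\|\Delta^{\mathsf T}\Delta\|_{\mathsf F}^2\le2\|\mathbf F\|_{\mathsf F}^2$. The second follows from $\operatorname{tr}(\Delta^{\mathsf T}\Delta)\le\sqrt3\,\|\Delta^{\mathsf T}\Delta\|_{\mathsf F}$. ∎

Let $\rho\in(0,8\omega N]$ be a rational trial value for $\sqrt f$. We associate with it a list of $O(N^2)$ pairs $(\mathbf Z,\mathbf G)$, called *frames*.

In Cases I and II, run *EMBED* to accuracy $\rho$ on $\mathbf A$, where $\mathbf A=\mathcal T(\mathbf D)$ in Case II. Let $\mathbf Z$ be the result or its negative, and let $\mathbf G=\mathbf Z^{\mathsf T}\mathbf Z+\rho\mathbf I$.

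In Case III, take each of the $d_{ij}$ in turn as a cutoff $d$. Form $\bar{\mathbf D}$ from $\mathbf D$ by replacing all entries above $d^2$ with zero. Run *EMBED* on $\mathcal T(\bar{\mathbf D})$ to accuracy $\rho d$, taking the result to be zero if $d=0$. Let $\mathbf Z$ be the result or its negative, and let $\mathbf G=(N/\chi)\mathbf I$.

Write $\|\mathbf v\|_{\mathbf G}^2=\mathbf v^{\mathsf T}\mathbf G\mathbf v$ and $\|\mathbf v\|_*^2=\mathbf v^{\mathsf T}\mathbf G^{-1}\mathbf v$. Every frame has $\|\mathbf Z\mathbf Z^{\mathsf T}\|_{\mathsf F}\le2N+\rho$. We may therefore fix a number $P\ge\max(10,N+1,\omega,\chi,1/\ell)$, polynomial in these quantities, such that every frame satisfies

$$(\rho/P)\,\mathbf I\preceq\mathbf G\preceq P\,\mathbf I,\qquad\|\mathbf z_i\|_*\le P .\tag{3}$$

Let $\alpha_i=\|\mathbf y_i\|^2-a_{ii}$ in Case II, and $\alpha_i=0$ otherwise. We measure the departure of $\mathbf Y$ from a frame by

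$$\Phi(\mathbf Y)=\rho^{-2}\sum_i\left(\|\mathbf y_i-\mathbf z_i\|_{\mathbf G}^2+N\alpha_i^2\right).\tag{4}$$

***Theorem 2:*** Let $\mathbf Y^*$ be a competitor with $f(\mathbf Y^*)\le\rho^2$. There are a frame and a proper isometry, which in Case I fixes the origin, such that $\Phi(\mathbf Y^*)\le50$ after this isometry has been applied to $\mathbf Y^*$. In Cases I and II the frame satisfies $\|\mathbf Z\mathbf Z^{\mathsf T}-\mathbf A\|_{\mathsf F}\le2\rho$.

***Proof:*** We drop the asterisk, and center $\mathbf Y$ in Cases II and III. By the polar decomposition there is an orthogonal $\mathbf Q$ for which $\mathbf Z^{\mathsf T}\mathbf Y\mathbf Q$ is symmetric and positive semi-definite. If $\det\mathbf Q=-1$, we change the signs of both $\mathbf Q$ and $\mathbf Z$. We may thus assume that Lemma 1 applies.

In Cases I and II we have $\|\mathbf Y\mathbf Y^{\mathsf T}-\mathbf A\|_{\mathsf F}\le\rho$. Hence $\|\mathbf Z\mathbf Z^{\mathsf T}-\mathbf A\|_{\mathsf F}\le2\rho$ and $\|\mathbf F\|_{\mathsf F}\le3\rho$, and eq. (2) gives

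$$\sum_i\|\mathbf y_i-\mathbf z_i\|_{\mathbf G}^2\le(18+3\sqrt6)\rho^2<26\rho^2 .$$

In Case II, let $r_{ij}=\|\mathbf y_i-\mathbf y_j\|^2-D_{ij}$, with row means $\bar r_i$ and overall mean $\bar r$. The diagonal of $\mathcal T([r_{ij}])$ is $\alpha_i=\bar r_i-\bar r/2$. Therefore $N\sum\alpha_i^2\le N\sum\bar r_i^2\le\sum r_{ij}^2\le\rho^2$.

In Case III, let $\kappa$ be the diameter of $\mathbf Y$, and take the largest cutoff $d\le2\kappa$. Then

$$\big|\,\|\mathbf y_i-\mathbf y_j\|^2-\bar D_{ij}\big|\le3\kappa\,\big|\,\|\mathbf y_i-\mathbf y_j\|-d_{ij}\big| .$$

For $d_{ij}\le2\kappa$ this follows by factoring. For $d_{ij}>2\kappa$ the left side is at most $\kappa^2$ and the right side is at least $3\kappa^2$. Thus $\|\mathbf Y\mathbf Y^{\mathsf T}-\mathcal T(\bar{\mathbf D})\|_{\mathsf F}\le\frac32\kappa\rho$, and $\|\mathbf F\|_{\mathsf F}\le5\kappa\rho$. Globularity and eq. (2) now give $(N\kappa^2/\chi)\|\Delta\|_{\mathsf F}^2\le50\kappa^2\rho^2$. ∎

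## 3.2. GENERALIZED MOMENTS

A *moment* is a function of the form $M(\mathbf Y)=\sum_i\phi_i(\mathbf y_i)$, and its *size* at $\mathbf Y$ is $\sum_i|\phi_i(\mathbf y_i)|$. The entries of the inertial tensor are moments, and so is $\Phi$. Throughout this subsection $\mathbf Y^*$ and its frame are as in Theorem 2, and $0<\varepsilon\le1/2$. We work on the set

$$\mathcal B=\{\mathbf Y\in\mathbb R^{N\times3}:\Phi(\mathbf Y)\le64\},$$

whose members need not be admissible.

For $\Gamma\ge1$, call a function on $\mathcal B$ *$\Gamma$-simple* if it is one of the following:

* a moment of size at most $\Gamma$;
* a product of two such moments;
* a bilinear sum $\sum_{i,j}H_{ij}\phi_i(\mathbf y_i)\psi_j(\mathbf y_j)$, in which $\|\mathbf H\|_{\mathsf F}$ and the Euclidean norms of the vectors $\phi,\psi$ are at most $\Gamma$.

***Lemma 3:*** For each $\Gamma$-simple function there are $O(\Gamma^6/\varepsilon^2)$ moments of size at most 1 on $\mathcal B$, and a tolerance $\theta=(\varepsilon/\Gamma)^{O(1)}$, with the following property. If these moments agree within $\theta$ at two points of $\mathcal B$, then the values of the function agree within $\varepsilon$.

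***Proof:*** Only the bilinear sum needs an argument. Let $\mathbf H=\sum_l\sigma_l\mathbf p_l\mathbf q_l^{\mathsf T}$ be a singular value decomposition, and keep its first $k=\lceil16\Gamma^6/\varepsilon^2\rceil$ terms. Since $\sigma_{k+1}\le\Gamma/\sqrt k$, this changes the sum by at most $\varepsilon/4$. By the Cauchy–Schwarz inequality, $\mathbf p_l^{\mathsf T}\phi/\Gamma$ and $\mathbf q_l^{\mathsf T}\psi/\Gamma$ are moments of size at most 1. Changing each of them by $\theta$ changes the truncated sum by at most $2k\Gamma^3\theta$, which we make less than $\varepsilon/4$. ∎

The proof leaves a margin of $\varepsilon/4$, so a sufficiently accurate rational approximation to the decomposition serves equally well.

***Theorem 4:*** From the data and the frame one can construct $k$ moments of size at most 1 on $\mathcal B$, and a tolerance $\theta$, such that

$$f(\mathbf Y)\le(1+\varepsilon)f(\mathbf Y')+\varepsilon\rho^2\tag{5}$$

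whenever the moments of $\mathbf Y,\mathbf Y'\in\mathcal B$ agree within $\theta$. Both $k$ and $1/\theta$ are at most $(\omega\chi/\varepsilon)^{O(1)}$, and $k=O(\varepsilon^{-2})$ in Case I.

***Proof:*** Write $\Delta_i=\mathbf y_i-\mathbf z_i$. In each case we approximate $f/\rho^2$ by a constant plus a sum of simple functions. We then apply Lemma 3 to each summand, with $\varepsilon$ divided by a constant times the number of summands.

*Case I.* Define

$$\delta_i=\mathbf G^{1/2}\Delta_i/\rho,\quad\zeta_i=\mathbf G^{-1/2}\mathbf z_i,\quad\mathbf t_i=\Delta_i/\sqrt\rho,\quad e_{ij}=(\mathbf z_i\cdot\mathbf z_j-a_{ij})/\rho .$$

On $\mathcal B$ we have $\sum\|\mathbf t_i\|^2\le\sum\|\delta_i\|^2\le64$. Moreover $\sum\|\zeta_i\|^2\le3$, $\sum e_{ij}^2\le4$, and

$$(\mathbf y_i\cdot\mathbf y_j-a_{ij})/\rho=e_{ij}+\delta_i\cdot\zeta_j+\zeta_i\cdot\delta_j+\mathbf t_i\cdot\mathbf t_j .\tag{6}$$

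Apart from $e_{ij}$, the right side consists of nine terms $\phi_i\psi_j$ with $\|\phi\|,\|\psi\|\le8$. We square and sum over $i,j$. The product of $e_{ij}$ with one of these terms gives a bilinear sum. The product of two of them gives $(\sum_i\phi_i\phi_i')(\sum_j\psi_j\psi_j')$. Thus $f/\rho^2$ is exactly a constant plus $O(1)$ functions that are $O(1)$-simple.

*Case II.* Define the vectors $\mathbf u_i=(\delta_i,\,-\sqrt N\alpha_i/(2\rho))$ and $\mathbf c_i=(\zeta_i,\,N^{-1/2})$ in $\mathbb R^4$. Then $\sum\|\mathbf u_i\|^2\le64$ and $\sum\|\mathbf c_i\|^2\le4$, and the $\mathbf c_i$ do not depend on $\mathbf Y$. The residual is $r_{ij}=\alpha_i+\alpha_j-2(\mathbf y_i\cdot\mathbf y_j-a_{ij})$, so that

$$-r_{ij}/(2\rho)=e_{ij}+\mathbf u_i\cdot\mathbf c_j+\mathbf c_i\cdot\mathbf u_j+\mathbf t_i\cdot\mathbf t_j .\tag{7}$$

Because of the weights, the sums no longer factor. We must instead show that the $\mathbf t_i$ cannot concentrate on an unknown small set of atoms. This follows from $r_{ii}=0$, which says that

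$$\|\mathbf t_i\|^2=-e_{ii}-2\,\mathbf u_i\cdot\mathbf c_i .\tag{8}$$

Evaluated at $\mathbf Y^*$, eq. (8) gives $\sum|e_{ii}|\le96$. The known positive numbers $\mu_i=|e_{ii}|+\|\mathbf c_i\|^2$ therefore sum to at most 100. Let $K\ge2$, and suppose that $\|\mathbf t_i\|^2>K\mu_i$. Then eq. (8) yields

$$\tfrac12\|\mathbf t_i\|^2\le2\|\mathbf u_i\|\sqrt{\mu_i}\le2\|\mathbf u_i\|\,\|\mathbf t_i\|/\sqrt K,$$

and hence $\|\mathbf t_i\|\le4\|\mathbf u_i\|/\sqrt K$. Put $\bar{\mathbf t}_i=\mathbf 0$ for these atoms, and $\bar{\mathbf t}_i=\mathbf t_i$ for the others. The matrix in eq. (7) has Frobenius norm $O(1)$, and replacing $\mathbf t$ by $\bar{\mathbf t}$ changes it by $O(K^{-1/2})$. This changes $f/\rho^2$ by $O(\omega^2K^{-1/2})$, which is at most $\varepsilon/4$ for a suitable $K=O(\omega^4/\varepsilon^2)$.

Now expand the weighted sum of squares after this replacement. The terms $w_{ij}^2e_{ij}^2$ are constant. The terms $w_{ij}^2(\mathbf u_i\cdot\mathbf c_j)^2$ and their transposes sum to a moment of size $O(\omega^2)$. The terms linear in $e_{ij}$ are bilinear sums with $H_{ij}=w_{ij}^2e_{ij}$.

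Each of the $O(1)$ remaining sums has the form $\sum w_{ij}^2\phi_i\psi_j$. Here each of $\phi_i,\psi_i$ is a component of $\mathbf c_i$ or $\bar{\mathbf t}_i$, multiplied by a component of $\mathbf u_i$, $\mathbf c_i$ or $\bar{\mathbf t}_i$. The first factor is at most $\sqrt{K\mu_i}$ in absolute value. Thus the vectors $(\phi_i/\sqrt{\mu_i})$ and $(\psi_i/\sqrt{\mu_i})$ have norm $O(\sqrt K)$, while the matrix $[w_{ij}^2\sqrt{\mu_i\mu_j}]$ has Frobenius norm at most $100\omega^2$. These sums are therefore $O(\omega^2+\sqrt K)$-simple.

*Case III.* We first smooth the criterion where two atoms meet. With $\tau=\varepsilon/8$, let

$$h_{ij}(\mathbf v)=(\|\mathbf v\|-d_{ij})^2-\tau^{-1}\max(0,\tau d_{ij}-\|\mathbf v\|)^2,\qquad\tilde f(\mathbf Y)=\sum w_{ij}^2\,h_{ij}(\mathbf y_i-\mathbf y_j).$$

The subtracted term is at most $4\tau$ times the first, so $(1-\varepsilon/2)f\le\tilde f\le f$. To obtain eq. (5), it suffices to make the two values of $\tilde f$ agree within $\varepsilon\rho^2/2$. The gradient of $h_{ij}$ is Lipschitz with constant $\Lambda=2/\tau$.

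With $\mathbf z=\mathbf z_i-\mathbf z_j$, define

$$q_{ij}(\mathbf a,\mathbf b)=h_{ij}(\mathbf z+\mathbf a-\mathbf b)-h_{ij}(\mathbf z+\mathbf a)-h_{ij}(\mathbf z-\mathbf b)+h_{ij}(\mathbf z).$$

This vanishes when either argument does. It is Lipschitz in $\mathbf a$ with constant $\Lambda\|\mathbf b\|$, and in $\mathbf b$ with constant $\Lambda\|\mathbf a\|$. We have

$$\tilde f(\mathbf Y)=2\sum w_{ij}^2\,h_{ij}(\mathbf y_i-\mathbf z_j)-\tilde f(\mathbf Z)+\sum w_{ij}^2\,q_{ij}(\Delta_i,\Delta_j).\tag{9}$$

The first sum is a moment with nonnegative terms. Since $\sum_jw_{ij}^2\le\omega N$, the triangle inequality bounds it by

$$6f(\mathbf Y^*)+6\omega N\left(\|\mathbf Y-\mathbf Y^*\|_{\mathsf F}^2+\|\mathbf Z-\mathbf Y^*\|_{\mathsf F}^2\right)=O(\omega\chi\rho^2).$$

In the last sum of eq. (9), consider the pairs with $w_{ij}>B$. Their squared weights have row sums at most $\omega N/\sqrt B$. Since $|q_{ij}|\le\Lambda\|\Delta_i\|\|\Delta_j\|$, they contribute at most $64\Lambda\omega\chi\rho^2/\sqrt B$ in absolute value. We choose $B$ to make this less than $\varepsilon\rho^2/16$, and drop them.

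Next put $s=\chi\rho/N$, so that $\sum\|\Delta_i\|^2\le64Ns^2$. Let $\bar\Delta_i=\mathbf 0$ if $\|\Delta_i\|>Ks$. Otherwise obtain $\bar\Delta_i$ by rounding each coordinate of $\Delta_i$ toward zero to a multiple of $s/K$. Then

$$\sum\|\bar\Delta_i\|\le\sum\|\Delta_i\|\le8Ns,\qquad\sum\|\Delta_i-\bar\Delta_i\|\le66Ns/K .$$

Replacing $\Delta$ by $\bar\Delta$ in the remaining pairs therefore costs $O(B^2\Lambda\chi^2\rho^2/K)$. We choose $K$ to make this less than $\varepsilon\rho^2/16$ as well.

The $\bar\Delta_i$ take only $O(K^6)$ values. What is left, divided by $\rho^2$, is a sum over pairs $\mathbf a,\mathbf b$ of such values of bilinear sums. In these, $\phi_i$ and $\psi_j$ are $N^{-1/2}$ times the indicators of $\bar\Delta_i=\mathbf a$ and $\bar\Delta_j=\mathbf b$, and $H_{ij}=Nw_{ij}^2q_{ij}(\mathbf a,\mathbf b)/\rho^2$ on the remaining pairs. We have $\|\mathbf H\|_{\mathsf F}\le B^2\Lambda K^2\chi^2$. Since $B$ and $K$ are polynomial in $\omega\chi/\varepsilon$, Lemma 3 completes the proof. ∎

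The construction does not use $\mathbf Y^*$, and so can be carried out for any frame. At rational points its moments can be evaluated in time polynomial in the input, in $\omega\chi/\varepsilon$, and in the number of digits required.

# 4. Discretization of the Rigid Motions

## 4.1. MESHES OF POSES

Theorem 2 confines each atom to the ellipsoid $\|\mathbf y-\mathbf z_i\|_{\mathbf G}\le8\rho$. For a nearly planar molecule its semi-axes are of order $\rho$ within the plane and $\sqrt\rho$ across it. Their ratio is unbounded, so both the mesh and the closing of the joints must be controlled in the norm $\|\cdot\|_{\mathbf G}$.

A *pose* of $S_b$, for $b\ge2$, is an isometry that is proper if $S_b$ is chiral. A pose of $S_1$ is a proper isometry, which in Case I must fix the origin.

***Lemma 5:*** For $0<\eta\le1$ one can compute a set $\mathcal N_b$ of $O(\eta^{-12})$ rational poses, in time polynomial in the input and $1/\eta$, with two properties:

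(a) If a pose $g$ has $\|g\mathbf x_i-\mathbf z_i\|_{\mathbf G}\le8\rho$ on $S_b$, then some $g'\in\mathcal N_b$ has $\|g'\mathbf x_i-g\mathbf x_i\|_{\mathbf G}\le\eta\rho$ on $S_b$.

(b) Every $g'\in\mathcal N_b$ has $\|g'\mathbf x_i-\mathbf z_i\|_{\mathbf G}\le9\rho$ on $S_b$.

***Proof:*** If $S_b$ is empty, take the identity. Otherwise choose at most four of its atoms that span a simplex of greatest volume in its affine hull. By Cramer's rule, every atom of $S_b$ is an affine combination of these with coefficients in $[-1,1]$. It is therefore enough to match these atoms within $\eta\rho/4$.

Cover the ellipsoid of each by $O(\eta^{-3})$ open $\mathbf G$-balls of radius $\eta\rho/8$ with rational centers. For each choice of one ball per atom, ask whether some pose puts the atoms into their balls. Write the linear part of the pose as the rotation defined by a nonzero quaternion, or as its negative when that is allowed. The question becomes a system of strict polynomial inequalities of bounded degree in at most seven variables. In a fixed number of variables, cylindrical algebraic decomposition decides such a system in polynomial time, and returns a rational solution if there is one [17]. We keep one pose for each solvable system, and discard those that violate (b). ∎

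A *placement* is a choice of poses $g_b\in\mathcal N_b$ such that

$$\|g_b\mathbf x_i-g_{\pi(b)}\mathbf x_i\|_{\mathbf G}\le2\eta\rho\qquad(i\in J_b,\ b\ge2).\tag{10}$$

Its coordinates are $\hat{\mathbf y}_i=g_{b(i)}\mathbf x_i$, where $b(i)$ indexes the first substructure containing $i$.

## 4.2. CLOSING THE JOINTS

The joints of a placement are slightly open. Closing one of them moves everything beyond it, so we must show that the corrections do not grow geometrically along a chain.

***Lemma 6:*** There is an absolute constant $c$ such that the following holds for $\eta\le P^{-c}$. Every placement can be converted in polynomial time into a rational conformation $\mathbf Y$ with $\|\mathbf y_i-\hat{\mathbf y}_i\|_{\mathbf G}\le P^c\eta\rho$, which becomes admissible when $g_1^{-1}$ is applied to it.

***Proof:*** Equation (3) implies $\rho\le P^2$ and

$$\|\mathbf v\|\le P\|\mathbf v\|_*,\qquad\|\mathbf v\|_{\mathbf G}\le P\|\mathbf v\|,\qquad\|\mathbf v\|_*\le(P/\rho)\|\mathbf v\|_{\mathbf G}.\tag{11}$$

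In particular, $\|\mathbf p\|_*\le11P$ whenever $\|\mathbf p-\mathbf z_i\|_{\mathbf G}\le10\rho$. Call an isometry $T$ *$\sigma$-small* if

$$\|T\mathbf y-\mathbf y\|_{\mathbf G}\le\sigma\rho\,(1+\|\mathbf y\|_*)\quad\text{for all }\mathbf y .$$

By eq. (11), such a map multiplies $1+\|\mathbf y\|_*$ by at most $1+P\sigma$. A product of $r$ such maps is therefore $3r\sigma$-small, provided that $rP\sigma\le1$.

We need small rotations. Let $\|\mathbf u\|=\|\mathbf u'\|\ge\ell$, and put $\mathbf a=\mathbf u'+\mathbf u$ and $\mathbf b=\mathbf u'-\mathbf u$. Suppose that $\|\mathbf b\|_{\mathbf G}\le\sigma\rho$ with $\sigma\le P^{-4}$. Then $\|\mathbf b\|^2\le P\rho\sigma^2\le\ell^2$, so $\|\mathbf a\|\ge\ell\ge1/P$. Consider the Cayley transform

$$\mathbf R=(\mathbf I-\Omega)^{-1}(\mathbf I+\Omega),\qquad\Omega=(\mathbf b\mathbf a^{\mathsf T}-\mathbf a\mathbf b^{\mathsf T})/\|\mathbf a\|^2 .\tag{12}$$

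Since $\mathbf a\cdot\mathbf b=0$, we have $\Omega\mathbf a=\mathbf b$, which means that $\mathbf R\mathbf u=\mathbf u'$. The rotation $\mathbf R$ fixes every vector orthogonal to both $\mathbf u$ and $\mathbf u'$. From eq. (11) and $|\mathbf b\cdot\mathbf v|\le\|\mathbf b\|_{\mathbf G}\|\mathbf v\|_*$ we get $\|\Omega\mathbf v\|_{\mathbf G}\le2P^2\sigma\rho\|\mathbf v\|_*$. The identity $\mathbf R\mathbf y-\mathbf y=\Omega(\mathbf y+\mathbf R\mathbf y)$ then gives

$$\|\mathbf R\mathbf y-\mathbf y\|_{\mathbf G}\le4P^2\sigma\rho\|\mathbf y\|_*+2P^3\sigma\|\mathbf R\mathbf y-\mathbf y\|_{\mathbf G}.$$

Hence $\|\mathbf R\mathbf y-\mathbf y\|_{\mathbf G}\le5P^2\sigma\rho\|\mathbf y\|_*$. Performed about a center $\mathbf p$ with $\|\mathbf p\|_*\le11P$, this rotation is $P^5\sigma$-small.

The two copies of a joint, placed by $g_b$ and by $g_{\pi(b)}$, are congruent. We carry the first onto the second in at most three steps. A translation matches the first atom. A rotation (12) about that atom matches the second. A further rotation (12) about it, with $\mathbf u,\mathbf u'$ the altitude vectors to the two copies of the third atom, matches the third and fixes the other two. In each rotation, $\mathbf b$ is the current mismatch of the atom being matched.

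The mismatches are initially at most $2\eta\rho$, and each step multiplies this bound by $P^{O(1)}$. We obtain a proper rational isometry $T_b$ that is $P^{O(1)}\eta$-small, with $T_bg_b=g_{\pi(b)}$ on $J_b$.

Each $T_b$ is computed from the original placement, independently of the others. Put $V_1=\mathrm{id}$ and $V_b=V_{\pi(b)}T_b$. Then $V_bg_b=V_{\pi(b)}g_{\pi(b)}$ on $J_b$. By induction on $b$, the point $\mathbf y_i=V_bg_b\mathbf x_i$ is the same for all $S_b$ containing $i$. The map $V_bg_b$ is proper whenever $g_b$ is, so $g_1^{-1}$ makes $\mathbf Y$ admissible. Finally, $V_b$ is a product of at most $N$ of the maps $T$, and so is $P^{O(1)}\eta$-small. ∎

Displacements of this size are harmless. Suppose that the rows of $\mathbf Y$ and $\mathbf Y'$ lie within $10\rho$ of those of $\mathbf Z$, and within $\sigma\rho$ of each other, in the norm $\|\cdot\|_{\mathbf G}$. Then

$$|\mathbf y_i\cdot\mathbf y_j-\mathbf y_i'\cdot\mathbf y_j'|\le22P\sigma\rho,\tag{13}$$

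and in Case III we also have $\|\mathbf y_i-\mathbf y_i'\|\le P\sigma\rho$. Both $f$ and $\Phi$ are sums of $P^{O(1)}$ squares. The triangle inequality therefore gives

$$\rho^{-1}\left|\sqrt{f(\mathbf Y)}-\sqrt{f(\mathbf Y')}\right|+\left|\sqrt{\Phi(\mathbf Y)}-\sqrt{\Phi(\mathbf Y')}\right|\le P^{O(1)}\sigma .\tag{14}$$

# 5. The Search for a Nearly Optimal Conformation

## 5.1. MATCHING THE MOMENTS

There are exponentially many placements, but by Theorem 4 we need only one for each approximate value of the moments. We describe the search for graphs of bounded treewidth, which include trees. Each vertex has a finite list of labels, each label carries a vector in $\mathbb Q^k$, and each edge has a list of permitted pairs of labels. A labeling is *valid* if all its edges are permitted.

***Lemma 7:*** Fix a bound $t$ on the treewidth, and let $0<\theta\le1$. In time $(2k/\theta)^{O(k)}$ times a polynomial in the input length, one can list valid labelings with the following property. Take any valid labeling whose vectors have absolute values summing to at most 1 in each coordinate. Then some listed labeling has the same vector sum, to within $\theta$ in each coordinate.

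***Proof:*** For a graph with $m$ vertices and treewidth at most $t$, one can compute in polynomial time a rooted binary tree decomposition of width at most $3t+2$ and height $h=O(\log 2m)$ [18]. Let it have $n$ nodes, and assign each vertex to the highest node whose bag contains it. Put $\lambda=\theta/(4h+4)$, and cut $[-2,2]$ at the points $\pm((1+\lambda)^r-1)/n$, $r=0,1,\dots$. Two numbers in the same interval satisfy $|x-x'|\le\lambda(|x|+1/n)$. The intervals divide $[-2,2]^k$ into boxes.

For each node and each labeling of its bag, we keep a table of valid extensions to all the bags below. The *partial sum* of an entry is taken over the vertices assigned to this subtree. A table is built by combining all compatible entries from the children. We then discard the entries whose partial sums leave $[-2,2]^k$, and keep one entry per box.

Fix a target labeling. At a node $\nu$, and in a given coordinate, let $\beta_\nu$ be the sum of the absolute values in the target's partial sum, plus $1/n$ for each node of the subtree. We claim that if $\nu$ has height $j$, then the table for the target's bag labels has an entry whose error is at most $((1+\lambda)^{j+1}-1)\beta_\nu$ in every coordinate.

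Indeed, combining such entries from the children gives an error $e\le((1+\lambda)^j-1)\beta_\nu$. Passing to the representative of the box raises this to at most $e+\lambda(\beta_\nu+e)$, as claimed. Since $\beta_\nu\le2$, the error never exceeds $\theta$, so the entry is never discarded. The tables at the root form the required list.

The number of boxes is $(O(\theta^{-1}\ln^22m))^k$. The time bound follows from $(\ln2m)^k\le2m\,k!$. ∎

## 5.2. THE COMPLETE ALGORITHM

The algorithm runs through all powers of two $\rho$ in $[2^{-L},8\omega N]$, and all frames for each $\rho$. For each frame it performs four steps:

1. Construct the moments of Theorem 4, and add $\Phi/64$ to them. Reduce $\theta$, if necessary, to at most $1/16$.
2. Construct the meshes of Lemma 5 with $\eta=\varepsilon P^{-c'}$, where $c'$ is a sufficiently large absolute constant.
3. Apply Lemma 7 to the tree with edges $\{b,\pi(b)\}$. The labels are the poses, and the permitted pairs are given by eq. (10). The vector of a pose of $S_b$ is the contribution to the moments from the atoms with $b(i)=b$.
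4. Close the joints of each listed placement by Lemma 6, and apply $g_1^{-1}$.

In step 3 we round the vectors toward zero with error at most $\theta/(4m)$, and use the tolerance $\theta/2$. The algorithm returns the conformation of least $f$ among those produced and $\mathbf X$ itself.

***Theorem 8:*** In each of Cases I–III, given $0<\varepsilon\le1/2$ and an integer $L\ge1$, one can compute an admissible rational conformation $\mathbf Y$ such that

$$f(\mathbf Y)\le(1+\varepsilon)f(\mathbf Y^*)+2^{-L}\quad\text{for every competitor }\mathbf Y^*.\tag{15}$$

The time is $\exp((\omega\chi/\varepsilon)^{O(1)})$ times a polynomial in the input length, $L$ and $1/\ell$. In Case I the first factor is $\exp(O(\varepsilon^{-2}\log(1/\varepsilon)))$.

***Proof:*** Every frame satisfies eq. (3), so every conformation produced is admissible. The time bound follows from Theorem 4 and Lemmas 5–7.

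Any conformation in the unit ball, and in particular $\mathbf X$, has $f\le16\omega^2N^2$. We may thus assume that $\mathbf Y^*$ satisfies this bound too. Let $\rho$ be the least trial value with $\rho^2\ge f(\mathbf Y^*)$, so that $\rho^2\le4f(\mathbf Y^*)+4^{-L}$. Take the frame and the position of $\mathbf Y^*$ given by Theorem 2.

Each $\mathbf y_i^*$ is within $8\rho$ of $\mathbf z_i$. By Lemma 5(a) there is a placement whose coordinates $\mathbf Y^\circ$ are within $\eta\rho$ of $\mathbf Y^*$, atom by atom. Equation (14) gives

$$\Phi(\mathbf Y^\circ)\le60,\qquad\sqrt{f(\mathbf Y^\circ)}\le\sqrt{f(\mathbf Y^*)}+\varepsilon\rho .$$

All the moments therefore have size at most 1 at $\mathbf Y^\circ$. By Lemma 7, some listed placement $\hat{\mathbf Y}$ matches them within $\theta$. In particular $\Phi(\hat{\mathbf Y})\le64$, and Theorem 4 gives $f(\hat{\mathbf Y})\le(1+\varepsilon)f(\mathbf Y^\circ)+\varepsilon\rho^2$.

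By Lemma 6 and eq. (14), closing the joints increases $\sqrt f$ by at most $\varepsilon\rho$. Applying $g_1^{-1}$ leaves $f$ unchanged. The result satisfies $f(\mathbf Y)\le f(\mathbf Y^*)+O(\varepsilon)\rho^2$. Dividing $\varepsilon$ by a constant, and comparing the values of $f$ to accuracy $2^{-L-2}$, yields eq. (15). ∎

Docking and loop building call for further restraints of the form $l_{ij}\le\|\mathbf y_i-\mathbf y_j\|^2\le u_{ij}$. Each of these adds the edge $\{b(i),b(j)\}$ to the tree of substructures.

***Corollary 9:*** Suppose that the enlarged graph has treewidth at most a fixed $t$, and that some competitor in the unit ball satisfies the restraints. For $0<\beta\le1$ one can compute an admissible $\mathbf Y$ that violates no restraint by more than $\beta$, and that satisfies eq. (15) for all such competitors. The time is as in Theorem 8, with the polynomial now also in $1/\beta$, and of degree depending on $t$.

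***Proof:*** Require of a placement that its coordinates satisfy the restraints within $\beta/2$, and do not use $\mathbf X$ as a candidate. Take $\eta=\varepsilon\beta P^{-c'}$, with $c'$ large enough. By eq. (13), neither the passage from $\mathbf Y^*$ to $\mathbf Y^\circ$ nor the closing of the joints changes a squared distance by more than $\beta/2$. The proof of Theorem 8 now applies to the enlarged graph. ∎

If every restraint involves an atom of $S_1$, the treewidth is at most two. This allows any number of loops to be closed onto a fixed protein. It also allows arbitrary lower and upper bounds between a receptor and a flexible ligand.

# 6. Limits on Approximation

## 6.1. THE STRESS WITH A RIGID SUBSTRUCTURE

Theorem 8 assumes nothing about shape for the *STRAIN* and the *SSTRESS*. For the *STRESS* an assumption is needed, even in the setting of [3]. The first construction below uses Saxe's idea [5] of encoding signed sums in a chain. Here, however, all distances are present with equal weight, and the unwanted ones must be made ineffective by the geometry.

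***Theorem 10:*** For every constant $c$, it is NP-hard to approximate the minimum of the unweighted *STRESS* over admissible conformations

(a) within a factor $2^{N^c}$, when there is one fixed substructure and all other atoms are free;

(b) within a factor $N^c$, when the substructures are disjoint and planar, and all the data are ratios of polynomially bounded integers.

***Proof:*** Ratios do not depend on the unit of length, so we ignore the normalization of section 2.

(a) Let $p_1,\dots,p_n$ be positive integers with sum $p$, where $n\ge2$, and put $\theta_j=p_j/p$. It is NP-complete to decide whether $\sum\pm\theta_j=0$ for some choice of signs [19]. For a large integer $M$, consider the coaxial circles

$$\mathbf c_j(\varphi)=(M^j\cos\varphi,\ M^j\sin\varphi,\ M^{2j}),\qquad0\le j\le n .$$

There is one chain atom for each circle. Atoms $0$ and $n$ are fixed at $\mathbf c_0(0)$ and $\mathbf c_n(0)$, and the other chain atoms are free. For $0<j<n$, two more atoms are fixed on the axis, at heights $M^{2j}$ and $M^{2j}+M^j$.

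The estimate for a pair involving an axis atom is its distance when the chain atoms lie on their circles. This does not depend on the angles. The estimate for chain atoms $i<j$ is $\|\mathbf c_i(0)-\mathbf c_j(\theta_j)\|$ if $j=i+1$, and $\|\mathbf c_i(0)-\mathbf c_j(0)\|$ otherwise. All estimates are rounded to rationals with error at most $M^{-2}$.

For $i<j$, the distance $\|\mathbf c_i(\varphi)-\mathbf c_j(\varphi')\|$ lies between $M^{2j}/2$ and $2M^{2j}$. Its square is a constant minus $2M^{i+j}\cos(\varphi'-\varphi)$. A change of $x$ in this cosine therefore changes the distance by between $\frac12M^{i-j}|x|$ and $2M^{i-j}|x|$. Thus neighbors in the chain are about $M$ times more sensitive to their relative angle than any other pair.

If the signs exist, place atom $j$ at the angle $\sum_{i\le j}\pm\theta_i$. Every residual is then at most $5M^{-2}$, and the *STRESS* is at most $25N^2M^{-4}$.

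Conversely, suppose that the *STRESS* is at most $M^{-3}$. Every distance is then within $e=2M^{-3/2}$ of its unrounded estimate. Let the free atom $j$ have height $M^{2j}+t$ and distance $r$ from the axis, and put $a=M^j$. Its two axis atoms give

$$r^2+t^2=a^2+O(ae),\qquad r^2+(t-a)^2=2a^2+O(ae).$$

Hence $t=O(e)$ and $r=a+O(e)$, so the atom is within $O(e)$ of some $\mathbf c_j(\varphi_j)$. Put $\varphi_0=\varphi_n=0$. The distances between neighbors now give

$$\cos(\varphi_j-\varphi_{j-1})=\cos\theta_j+O(M^{-1/2}),$$

and therefore $\varphi_j-\varphi_{j-1}\equiv\pm\theta_j+O(M^{-1/4})\pmod{2\pi}$. Summing, we find a signed sum $\sum\pm\theta_j$ within $O(nM^{-1/4})$ of a multiple of $2\pi$. This sum lies in $[-1,1]$ and is a multiple of $1/p$. It must vanish once $M$ exceeds a constant times $(np)^4$.

The two cases are separated by the factor $M/(25N^2)$. This exceeds $2^{N^c}$ for an $M$ with polynomially many digits.

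(b) It is NP-complete to decide whether $n\ge4$ vertices can be given signs so that each of a given set of triples contains both signs [20]. Below, $Q$ stands for various polynomials in $n$ that do not depend on the small parameter $h$. Choose positive integers $t_v\le Q$ greedily, so that all sums of three of them, with repetition allowed, are different. The *sites* are the points $(t_v,t_v^2,0)$ and the centroids of the given triples of these points. Different sites are at least $1/3$ apart.

Fix one atom at each site. For each triple, add a rigid group of four new atoms, with reference positions at its three vertices and its centroid. Atoms at different sites have the distance between the sites as their estimate, rounded within $h^2$. At a common site, the estimate is $0$ for two moving atoms. For a moving and a fixed atom it is $h$ at a vertex and $h/3$ at a centroid.

Given suitable signs, raise and tilt each group so that its vertices have the corresponding heights $\pm h$. Its centroid then has height $\pm h/3$. The tilt is at most $Qh$, so the horizontal displacements, and all the residuals, are at most $Qh^2$. The *STRESS* is at most $Qh^4$.

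Conversely, let all residuals be at most $e$, where $h^2\le e\le1$. For a moving atom, subtract its squared distances to three fixed atoms at other vertices, which are not collinear. This shows that its horizontal position is within $Qe$ of its site. Its height is then within $Qe$ of $\pm h$ at a vertex, and of $\pm h/3$ at a centroid. If $e\le h/Q$ for a large enough $Q$, all moving atoms at a vertex have the same sign. Since the height of a centroid is the mean of three heights, every triple contains both signs.

When no suitable signs exist, the *STRESS* is therefore at least $h^2/Q$. Taking $1/h$ to be a large power of $n$ completes the proof. ∎

The lower bounds in these proofs have polynomially many digits, so an additive term $2^{-L}$ does not affect the conclusion.

## 6.2. THE DEPENDENCE ON THE ACCURACY

The gap exponential time hypothesis [21] concerns 3-CNF formulas with $n$ variables and $O(n)$ clauses. It asserts that, for some constant $\delta>0$, time $2^{o(n)}$ does not suffice to distinguish satisfiable formulas from those in which every assignment violates a fraction $\delta$ of the clauses. By the linear-size reductions of [22], it implies the following for some $c_0>0$. In graphs with $n$ vertices and $O(n)$ edges, a cut within $c_0n$ of the maximum cannot be found in time $2^{o(n)}$.

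***Theorem 11:*** Consider any of Cases I–III with unit weights, and with $\chi=14$ in Case III. The first factor in the time bound of Theorem 8 cannot be replaced by a polynomial in $1/\varepsilon$ unless P = NP. Under the gap exponential time hypothesis, it cannot be replaced by $\exp(o(\varepsilon^{-2}))$. In Case I this remains so when all the joints are hinges.

***Proof:*** Take a graph with $n$ vertices and $O(n)$ edges, and let $K=\lceil\sqrt n\,\rceil$. Fix $n$ atoms at each of the six points $\pm\mathbf e_1,\pm\mathbf e_2,\pm\mathbf e_3$, and choose one atom at each of $\mathbf e_1,-\mathbf e_1,\mathbf e_2$. For each vertex $v$, form an achiral substructure from these three atoms and a new atom at $\mathbf e_3$. The admissible conformations are given by $\mathbf y_v=s_v\mathbf e_3$ with $s_v=\pm1$. All are 14-globular.

Let $I_{ij}=1$ if $i,j$ are the atoms of adjacent vertices, and $I_{ij}=0$ otherwise. In the three cases take, respectively,

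$$a_{ij}=-KI_{ij},\qquad D_{ij}=2+2KI_{ij}\ \ (i\ne j),\qquad d_{ij}=1+KI_{ij}\ \ (i\ne j).$$

The squared residual of two distinct moving atoms is $(s_us_v+KI_{uv})^2$, multiplied by 4 in Case II. By symmetry, the other terms have a constant sum. Hence $f=O(n^2)$, and $f$ equals a constant minus $8K$ times the size of the cut defined by the signs. In Case II the coefficient is $32K$.

A relative error $\varepsilon$ in $f$ thus yields a cut within $O(\varepsilon n^{3/2})$ of the maximum. A small multiple of $n^{-3/2}$ for $\varepsilon$ gives the maximum cut, whose computation is NP-hard [19]. A small multiple of $n^{-1/2}$ gives a cut within $c_0n$. After rescaling, $1/\ell$ is polynomial in $n$, and $L=O(\log n)$ suffices.

For hinges in Case I, use instead three fixed atoms at $\pm\mathbf e_1$ and $n^4\mathbf e_2$. Hinge each moving atom on the first two, so that $\mathbf y_v=(0,\sin\varphi_v,\cos\varphi_v)$. Let $\mathbf A$ be exact among the fixed atoms, and as before elsewhere. Then

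$$f=2n^8\sum_v\sin^2\varphi_v+\sum_{u,v}(\cos(\varphi_u-\varphi_v)+KI_{uv})^2 .$$

If $f=O(n^2)$, each angle is within $O(n^{-3})$ of a multiple of $\pi$. Rounding the angles increases $f$ by at most $o(1)$, and the same argument applies. ∎

# 7. Closing Comments

We have shown that a tree of rigid substructures, with joints that are not too small, can be kept exact in polynomial time at an arbitrarily small relative cost in the fit. This holds for the unweighted *STRAIN*, for the *SSTRESS* with weights of bounded ratio, and for the *STRESS* of globular molecules. The choice of the *STRAIN* in [3] also receives a justification: with a fixed substructure, the *STRESS* has no useful worst-case guarantee unless P = NP.

The polynomials in our bounds have high degree, and the algorithm has not been implemented. A practical version might keep the ellipsoids of Theorem 2 and the closing procedure of Lemma 6, but use coarser meshes and only a few moments.

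Three problems are not settled here: the *STRAIN* with general weights, lower bounds between all pairs of moving atoms, and the *STRESS* with one fixed substructure when the distances span only a polynomial range.
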